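# A Short Proof of Best-of-Both-Worlds Guarantees for FTRL with General Regularizers and Multiple Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Liu and Luo (2023) proved that Follow-the-Regularized-Leader (FTRL) with the log-barrier, any Tsallis entropy, or the Shannon entropy has a best-of-both-worlds guarantee for multi-armed bandits, even when several arms are optimal. We give a short, self-contained proof of their theorems for the same algorithms and parameters. The main step is a differential inequality: the cost of observing an optimal arm is controlled by the probability that the observation moves onto sub-optimal arms. The proof also removes the additive $K^2$ terms from their bounds, shows that their extra log-barrier can be dropped for the log-barrier and for Tsallis entropy with $\beta\le 1/2$, and covers decoupled exploration and exploitation.

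## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner plays one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. An algorithm has a *best-of-both-worlds* (BOBW) guarantee if its regret is roughly $\sqrt{KT}$ against adversarial losses and polylogarithmic in $T$ against stochastic ones. Wei and Luo (2018) and Zimmert and Seldin (2021) showed that regularized algorithms built for the adversarial setting can have this property, provided that the optimal arm is unique.

Ties make the analysis much harder. Ito (2021) handled them for the $1/2$-Tsallis entropy. Jin et al. (2023) handled three families of regularizers, using arm-dependent learning rates. Their proof decomposes skewed Bregman divergences around an intermediate iterate. It then needs a monotonicity theorem for these divergences, two-sided estimates of Lagrange multipliers, and two-sided multiplicative stability. Several steps are repeated for each regularizer, and the decoupled problem needs a second decomposition.

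In this work, we prove all four of their regret theorems from one calculation that replaces these tools. The results are slightly stronger:

- For all three regularizers, the additive terms of order $K^2$ disappear.
- For the log-barrier and for $\beta$-Tsallis entropy with $\beta\le1/2$, no extra log-barrier is needed. This confirms a conjecture of Jin et al. in these cases.
- For decoupled exploration and exploitation, the additive term $K$ disappears.

**Techniques.** Like Ito, we compare the learner's distribution $p$ with the distribution $q$ that FTRL would choose among the optimal arms alone. The difference between the two optimal values is a potential with gradient $q-p$. An observation changes only one cumulative loss estimate, so it suffices to follow $q_i-p_i$ while the $i$th estimate grows. For an optimal arm $i$, differentiating the optimality conditions shows that $q_i-p_i$ grows by at most $w_i$ times the probability moved onto sub-optimal arms, where the weights $w_i$ sum to one. This holds for steps of any size, so the iterates need not be stable.

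**Related work.** The BOBW question is due to Bubeck and Slivkins (2012). To our knowledge, the analyses of Ito (2021) and Jin et al. (2023) have not previously been simplified. Uniqueness is still assumed in recent work such as Zhang (2026).

We borrow several ideas, and prove each in the form we need.

- The comparator $q$ is Ito's. For Tsallis entropy without an extra log-barrier, our potential equals his Bregman divergence between $q$ and $p$.
- Both earlier analyses exploit the inequality $q_i\ge p_i$ on optimal arms.
- The weights $w_i$, the separate treatment of optimal arms with small probability, and the summation in Lemma 4.3(a) follow Jin et al.
- Differentiating a potential along the observed coordinate follows Abernethy, Lee and Tewari (2015).
- The self-bounding argument is that of Wei and Luo (2018) and Zimmert and Seldin (2021). Stabilizing FTRL with an extra log-barrier goes back to Bubeck, Cohen and Li (2018).

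## 2 Preliminaries

Let $T\ge K\ge2$. In round $t$, the environment chooses $\ell^t\in[0,1]^K$ and the learner draws $i^t\sim p^t$, independently given the past. The learner suffers and observes $\ell^t_{i^t}$. The regret is
$$\mathrm{Reg}^T=\mathbb E\Big[\sum_{t=1}^T(\ell^t_{i^t}-\ell^t_{i^\star})\Big],$$
where $i^\star$ minimizes the expected total loss. We write $\mathbb E^t$ for expectation given the history before round $t$, and $\Omega_I$ for the distributions supported on $I\subseteq[K]$. Let $n_i=\mathbb E\sum_t p^t_i$. All constants hidden in $O(\cdot)$ are absolute.

**Adversarial and stochastic settings.** The adversarial setting makes no further assumption. The stochastic setting assumes that, for some $\Delta\in[0,1]^K$ and $C\ge0$,
$$X:=\sum_i\Delta_i n_i\le \mathrm{Reg}^T+C.\tag{1}$$
This includes i.i.d. losses, with $C=0$, and corrupted i.i.d. losses.

**Multiple optimal arms.** Let $U=\{i:\Delta_i=0\}$ and $V=[K]\setminus U$, both nonempty, and let $\Delta_{\min}=\min_{j\in V}\Delta_j$. Define
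$$\mathbb G=\frac{|U|}{\Delta_{\min}}+\sum_{j\in V}\frac1{\Delta_j},\qquad D=\mathbb E\Big[\sum_{t=1}^T\max_{i\in U}\mathbb E^t[\ell^t_i-\ell^t_{i^\star}]\Big].$$
Then $\mathbb G\ge K$ and $D\ge0$. For i.i.d. losses, $D=0$.

## 3 Algorithms and Results

Table 1 describes the three regularizers in a common notation. In every row $\psi''(x)=x^{\alpha-2}/\kappa$, and $\theta=\sqrt{\kappa/\rho}$ is the value of $\theta$ used by Jin et al.

**Table 1.** Parameters of the three regularizers.

| | $\psi(x)$ | $\alpha$ | $\kappa$ | $\rho$ | $B$ | $c_0$ |
|---|---|---|---|---|---|---|
| Log-barrier | $-\log x$ | $0$ | $1$ | $\log T$ | $\log T$ | $0$ |
| $\beta$-Tsallis, $0<\beta<1$ | $-\frac{x^\beta}{1-\beta}$ | $\beta$ | $\frac1\beta$ | $\frac1{1-\beta}$ | $\frac{\log T}{\beta(1-\beta)}$ | $4\sqrt{\frac{\beta}{1-\beta}}\,\mathbb I\{\beta>\frac12\}$ |
| Shannon | $x\log\frac xe$ | $1$ | $1$ | $\log T$ | $\log^2T$ | $4$ |

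**Algorithm 1** (Jin et al., 2023). The input $c\ge0$ is the coefficient of the extra log-barrier. Start with $L^1=0$. For $t=1,\dots,T$:

1. Set $\gamma^t_i=\theta\sqrt{N^t_i}$, where $N^t_i=1+\sum_{\tau<t}(z^\tau_i)^{1-2\alpha}$ and $z^\tau_i=\max\{p^\tau_i,1/T\}$.
2. Set $f^t_i(x)=\gamma^t_i\psi(x)-c\log x$ and $p^t=\arg\min_{p\in\Omega_{[K]}}\sum_i\big(L^t_ip_i+f^t_i(p_i)\big)$.
3. Draw $i^t\sim p^t$. Set $\hat\ell^t_i=\mathbb I\{i^t=i\}\,\ell^t_i/p^t_i$ and $L^{t+1}=L^t+\hat\ell^t$.

**Main results.** One statement covers all three regularizers.

**Theorem 3.1.** *Take any row of Table 1 and any $c$ with $c_0\le c\le162B/\log T$. Algorithm 1 always has $\mathrm{Reg}^T=O(\sqrt{BKT})$. Under Condition (1), it also has*
$$\mathrm{Reg}^T=O\big(\mathbb GB+\sqrt{C\,\mathbb GB}+D\big).$$
*For the $1/2$-Tsallis entropy, the first bound improves to $O(\sqrt{KT})$, and $\mathbb G$ can be replaced by $\sum_{j\in V}1/\Delta_j$.*

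Jin et al. take $c=162$, $162\beta/(1-\beta)$ and $162\log K$ in the three rows. Each value lies in the allowed range, so Theorem 3.1 contains their Theorems 3.1–3.3, including the dependence on $\beta$. Its last sentence also recovers the bound of Ito (2021).

**Decoupled exploration and exploitation.** In this variant (Avner et al., 2012), the learner suffers the loss of $i^t$ but observes the loss of a separately chosen arm $j^t$. The algorithm of Rouyer and Seldin (2020), as analyzed by Jin et al., computes $p^t$ as above with $\psi(x)=-3x^{2/3}$, $c=0$ and $\gamma^t_i=K^{1/6}\sqrt t$. It draws $i^t\sim p^t$ and $j^t\sim g^t$, where $g^t_i\propto(p^t_i)^{2/3}$, and uses $\hat\ell^t_i=\mathbb I\{j^t=i\}\,\ell^t_i/g^t_i$. The next result contains Theorem 3.4 of Jin et al.

**Theorem 3.2.** *This algorithm always has $\mathrm{Reg}^T=O(\sqrt{KT})$. Under Condition (1), it also has $\mathrm{Reg}^T=O(Q+\sqrt{CQ}+D)$, where $Q=\big(\sum_{j\in V}K/\Delta_j^2\big)^{1/2}$.*

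## 4 Analysis

In this section, $U,V$ is any partition of $[K]$ into nonempty sets, and $D$ is defined from this $U$. For Algorithm 1, the goal is
$$\mathrm{Reg}^T\le D+O\Big(\sum_{j\in V}\sqrt{Bn_j}+\sqrt{B|U|\textstyle\sum_{j\in V}n_j}+KB\Big).\tag{2}$$
Gap-dependent bounds then come from self-bounding. Under Condition (1), for any $A>0$,
$$\mathrm{Reg}^T\le D+O\big(\sqrt{AX}+A\big)\quad\Longrightarrow\quad\mathrm{Reg}^T=O\big(A+\sqrt{AC}+D\big).\tag{3}$$
Indeed, we may assume $\mathrm{Reg}^T\ge0$. Then $\sqrt{AX}\le\sqrt{A\,\mathrm{Reg}^T}+\sqrt{AC}$, and the AM-GM inequality absorbs the first term.

**The potential.** Given $L\in\mathbb R^K$ and $\gamma\in\mathbb R^K_{>0}$, let $f_i(x)=\gamma_i\psi(x)-c\log x$. Both $\psi$ and $f_i$ are decreasing on $(0,1]$, and $f_i'(0+)=-\infty$. Since $f_i''(x)=\gamma_ix^{\alpha-2}/\kappa+c/x^2>0$,
$$f_i''(x)\text{ is decreasing and }x^2f_i''(x)\text{ is non-decreasing.}\tag{4}$$
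Define
$$\Phi_I(L,\gamma)=\min_{x\in\Omega_I}\sum_{i\in I}\big(L_ix_i+f_i(x_i)\big),\qquad\Psi=\Phi_U-\Phi_{[K]}.$$
Let $p$ and $q$ be the minimizers for $[K]$ and $U$. For some multipliers $\lambda$ and $\mu$, they satisfy
$$L_i+f_i'(p_i)=\lambda\quad(i\in[K]),\qquad L_i+f_i'(q_i)=\mu\quad(i\in U).\tag{5}$$
The differences $q_i-p_i$ for $i\in U$ all have the sign of $\mu-\lambda$, and their sum is positive. Hence
$$q_i\ge p_i\qquad(i\in U).\tag{6}$$
By the implicit function theorem, $p$ and $q$ are smooth in $(L,\gamma)$. The envelope theorem and (6) give
$$\nabla_L\Psi=q-p,\qquad\frac{\partial\Psi}{\partial\gamma_i}=\psi(q_i)-\psi(p_i)\le0\quad(i\in U).\tag{7}$$

Let $q^t$ be the value of $q$ at $(L^t,\gamma^t)$, and put $\gamma^0=0$. For $\epsilon\in(0,1]$, define the *stability* of round $t$ and the *penalty* of arm $j$ by
$$S^t=\Psi(L^{t+1},\gamma^t)-\Psi(L^t,\gamma^t)-\langle q^t-p^t,\hat\ell^t\rangle,\qquad P_j=\sum_{t=1}^T(\gamma^t_j-\gamma^{t-1}_j)\big(\psi(\epsilon)-\psi(p^t_j)\big).$$
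The next lemma is the usual FTRL telescoping, applied to $\Psi$ (Appendix C.1). By (7), arms in $U$ pay no penalty.

**Lemma 4.1.** *For either algorithm, if $\Gamma$ is a constant with $\gamma^T_i\le\Gamma$ for all $i$, then*
$$\mathrm{Reg}^T\le D+\mathbb E\Big[\sum_{t=1}^TS^t+\sum_{j\in V}P_j\Big]+|V|\,r(\epsilon),$$
*where $r(\epsilon)=c\log\frac1{K\epsilon}+\epsilon\big(T+cK+\Gamma|\psi'(1/K)|\big)$.*

**Following one coordinate.** Fix a round $t$ and an arm $i$. For $s\ge0$, let $p(s)$ and $q(s)$ be the minimizers at $(L^t+se_i,\gamma^t)$. Define
$$h^t_j=\frac1{(f^t_j)''(p^t_j)},\qquad w^t_i=\frac{h^t_i}{\sum_{k\in U}h^t_k},\qquad m_i(s)=\sum_{j\in V}\big(p_j(s)-p^t_j\big).$$
Thus $m_i(s)$ is the probability moved onto $V$. The following lemma is the core of the proof.

**Lemma 4.2.** *As $s$ grows, $p_i(s)$ decreases and every other $p_j(s)$ increases. Moreover:*

*(a) $p^t_i-p_i(s)\le s\,h^t_i$.*

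*(b) $p_j(s)-p^t_j\le s\,h^t_j\,p_j(s)/p^t_j$ for $j\ne i$.*

*(c) If $i\in U$, then $\big(q_i(s)-p_i(s)\big)-\big(q^t_i-p^t_i\big)\le w^t_i\,m_i(s)$.*

*Proof.* Write $f_j=f^t_j$, $h_j=1/f_j''(p_j(s))$, $H_I=\sum_{j\in I}h_j$ and $H=H_{[K]}$. Dots denote derivatives in $s$. Differentiating (5) gives $\dot p_j=h_j(\dot\lambda-\mathbb I\{j=i\})$. These derivatives sum to zero, so $\dot\lambda=h_i/H$ and
$$-\dot p_i=h_i-\frac{h_i^2}H,\qquad\dot p_j=\frac{h_ih_j}H\quad(j\ne i).\tag{8}$$
This proves the monotonicity claim. By (4), $h_i$ decreases and the other $h_j$ increase. In particular $-\dot p_i\le h^t_i$, which gives (a).

For $j\ne i$, (8) and (4) give
$$-\frac d{ds}\frac1{p_j}\le\frac{h_j}{p_j^2}\le\frac{h^t_j}{(p^t_j)^2}.$$
Integrating and multiplying by $p^t_j\,p_j(s)$ gives (b).

For (c), the same computation for $q$ gives $-\dot q_i=xy/(x+y)$, where $x=1/f_i''(q_i)$ and $y=\sum_{k\in U\setminus\{i\}}1/f_k''(q_k)$. This expression is non-decreasing in $x$ and in $y$. By (4) and (6), $x\ge h_i$ and $y\ge H_U-h_i$. Hence $-\dot q_i\ge h_i-h_i^2/H_U$, and
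$$\dot q_i-\dot p_i\le\frac{h_i^2}{H_U}-\frac{h_i^2}H=\frac{h_i}{H_U}\cdot\frac{h_iH_V}H=\frac{h_i}{H_U}\,\dot m_i\le w^t_i\,\dot m_i,$$
where the last step holds because $h_i/H_U$ is non-increasing and $\dot m_i\ge0$. Integrating gives (c). ∎

We now bound the stability. Let $g^t$ be the distribution of the observed arm, so that $g^t=p^t$ for Algorithm 1. If arm $i$ is observed, then $\hat\ell^t_i\le1/g^t_i$, and (7) gives
$$S^t=\int_0^{\hat\ell^t_i}\Big[\big(q_i(s)-p_i(s)\big)-\big(q^t_i-p^t_i\big)\Big]ds.$$

**Regret on sub-optimal arms.** If $i\in V$, then $q_i\equiv0$, and part (a) gives $S^t\le h^t_i/(2(g^t_i)^2)$.

**Regret on optimal arms.** If $i\in U$, then $m_i$ is non-negative and increasing, so part (c) gives $S^t\le w^t_i\,m_i(1/g^t_i)/g^t_i$. Averaging over the observed arm,
$$\mathbb E^t[S^t]\le\sum_{j\in V}\frac{h^t_j}{2g^t_j}+\sum_{i\in U}w^t_i\,m_i(1/g^t_i).\tag{9}$$
All probability gained by other arms comes from arm $i$. So part (a) gives
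$$m_i(s)\le\min\{p^t_i,\;s\,h^t_i\}\qquad(i\in U).\tag{10}$$

Let $M^t=\max_{j\in V}p^t_j$. For Algorithm 1, put
$$a^t_j=\frac{\kappa\,(z^t_j)^{1-\alpha}}{\gamma^t_j}\ \ge\ \frac{h^t_j}{p^t_j}.$$
Take $i\in U$ and $s=1/p^t_i$. There are two cases.

- If $p^t_i\le M^t$, we use $m_i(s)\le a^t_i$, from (10).
- If $p^t_i>M^t$, then $p_j(s)\le p^t_j+p^t_i\le2p^t_i$ for every $j\in V$. Part (b) then gives $m_i(s)\le2\sum_{j\in V}a^t_j$.

Put $\omega^t_i=w^t_i\,\mathbb I\{p^t_i\le M^t\}$. Since $\sum_{i\in U}w^t_i=1$, we obtain
$$\mathbb E^t[S^t]\le\frac52\sum_{j\in V}a^t_j+\sum_{i\in U}\omega^t_ia^t_i,\qquad\text{with}\quad\sum_{i\in U}\omega^t_ip^t_i\le\sum_{j\in V}p^t_j.\tag{11}$$

**Summing over time.** What remains concerns one arm at a time and does not involve the partition. It is proved in Appendix C.2.

**Lemma 4.3.** *For Algorithm 1 with $c\ge c_0$, the following hold for every arm $j$ on every sample path.*

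*(a) For any $\omega^1,\dots,\omega^T\in[0,1]$, we have $\sum_t\omega^ta^t_j=O\Big(\sqrt{B\big(1+\sum_t\omega^tp^t_j\big)}\Big)$.*

*(b) For $\epsilon\in[T^{-2},1]$, we have $P_j\le3\sqrt{\kappa\rho}+9\sum_ta^t_j$.*

Substituting (11) and Lemma 4.3 into Lemma 4.1 gives (2), as Appendix A shows.

## 5 Conclusions

The effect of multiple optimal arms on the stability of FTRL is captured by Lemma 4.2(c), which holds for every regularizer and step size considered here. The extra log-barrier is used only in Lemma C.1, to control the penalty when $\alpha>1/2$. We do not determine whether it is needed in that range. Nor do we determine whether the terms $D$ and $|U|/\Delta_{\min}$ can be removed in general.

# Appendix

## A Proof of Theorem 3.1: MAB Results

**Proof of (2).** Take $\epsilon=T^{-2}$ in Lemma 4.1. Since $N^T_i\le T^2$, we may take $\Gamma=\theta T$. Every row of Table 1 has $|\psi'(1/K)|\le2\rho K$. Therefore
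$$r(\epsilon)\le2c\log T+1+c+2\sqrt{\kappa\rho}=O(B),$$
where we use $c\log T\le162B$ and the fact that $1$, $\sqrt{\kappa\rho}$ and $\sqrt B$ are all $O(B)$ for $T\ge2$. Now (11) and Lemma 4.3(b) give
$$\mathrm{Reg}^T\le D+O\Big(\mathbb E\sum_{j\in V}\sum_ta^t_j+\mathbb E\sum_{i\in U}\sum_t\omega^t_ia^t_i+KB\Big).$$
By Lemma 4.3(a) and Jensen's inequality, the first expectation is $O\big(|V|\sqrt B+\sum_{j\in V}\sqrt{Bn_j}\big)$. For the second, Lemma 4.3(a) and Cauchy–Schwarz give
$$\sum_{i\in U}\sum_t\omega^t_ia^t_i=O\Big(|U|\sqrt B+\sqrt{B|U|\textstyle\sum_t\sum_{i\in U}\omega^t_ip^t_i}\Big).$$
The second inequality in (11) and Jensen's inequality complete the proof of (2).

**Adversarial setting.** Choose $U=\{i^\star\}$, so that $D=0$. Since $\sum_jn_j=T$, (2) gives $\mathrm{Reg}^T=O(\sqrt{BKT}+KB)$. If $KB\le T$, then $KB\le\sqrt{BKT}$. Otherwise $\mathrm{Reg}^T\le T\le\sqrt{BKT}$.

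**Stochastic setting.** Choose $U=\{i:\Delta_i=0\}$. The first two terms inside the $O(\cdot)$ in (2) are each at most $\sqrt{B\mathbb GX}$. For the first this is Cauchy–Schwarz, and for the second it follows from $\sum_{j\in V}n_j\le X/\Delta_{\min}$. Since $K\le\mathbb G$, (3) applies with $A=\mathbb GB$.

**The case $\beta=1/2$.** Here $\gamma^t_i=\sqrt t$, $c=O(1)$ and $a^t_i=2\sqrt{z^t_i/t}$. So $p^t_i\le M^t$ implies $a^t_i\le\max_{j\in V}a^t_j$, and (11) gives $\mathbb E^t[S^t]\le\frac72\sum_{j\in V}a^t_j$. Take $\epsilon=1/T$ and $\Gamma=\sqrt T$, so that $r(\epsilon)\le c\log(T/K)+c+2$. Lemmas 4.1 and 4.3(b) give
$$\mathrm{Reg}^T\le D+O\Big(\mathbb E\sum_t\sum_{j\in V}a^t_j+|V|\big(1+\log\tfrac TK\big)\Big).$$
For $U=\{i^\star\}$ this is $O(\sqrt{KT})$, because $\sum_j\sqrt{z^t_j}\le\sqrt{2K}$ and $1+\log u\le2\sqrt u$. Under Condition (1), use Lemma 4.3(a) and Cauchy–Schwarz as above, and apply (3) with $A=B\sum_{j\in V}1/\Delta_j$. ∎

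## B Proof of Theorem 3.2: Decoupled Exploration and Exploitation

Let $\eta_t=\frac32K^{1/6}/\sqrt t$. Since $h^t_j=\frac32(p^t_j)^{4/3}/\gamma^t_j$ and $\sum_k(p^t_k)^{2/3}\le K^{1/3}$, we have
$$h^t_j/g^t_i\le\eta_t\,(p^t_j)^{4/3}(p^t_i)^{-2/3}\qquad\text{for all }i,j.$$
We claim that, for $i\in U$ and $s=1/g^t_i$,
$$m_i(s)\le8\eta_t^3+2\eta_t\sum_{j\in V}(p^t_j)^{2/3}.$$
If $p^t_i\le8\eta_t^3$ or $p^t_i\le M^t$, this follows from (10). Otherwise, every $j\in V$ has $s\,h^t_j/p^t_j\le\eta_t(p^t_i)^{-1/3}\le1/2$. Lemma 4.2(b) then gives $p_j(s)\le2p^t_j$. A second application gives $p_j(s)-p^t_j\le2s\,h^t_j\le2\eta_t(p^t_j)^{2/3}$, which proves the claim.

The penalty satisfies $P_j\le2\sum_t\eta_t(p^t_j)^{2/3}$, because $\psi(\epsilon)\le0$ and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. Since $c=0$, we have $r(\epsilon)\to0$ as $\epsilon\to0$. Lemma 4.1, (9) and $\sum_t\eta_t^3=O(\sqrt K)$ now give
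$$\mathrm{Reg}^T\le D+\tfrac92W+O(\sqrt K),\qquad W=\mathbb E\sum_t\sum_{j\in V}\eta_t(p^t_j)^{2/3}.$$

For any real $\tau>0$, the rounds $t\le\tau$ contribute at most $3\sqrt{K\tau}$ to $W$. Taking $\tau=T$ and $U=\{i^\star\}$ proves the adversarial bound.

Under Condition (1), take $U=\{i:\Delta_i=0\}$. By Hölder's inequality and $\sum_{t>\tau}t^{-3/2}\le3/\sqrt\tau$, the rounds $t>\tau$ contribute at most
$$X^{2/3}\Big(\sum_{t>\tau}\eta_t^3\sum_{j\in V}\Delta_j^{-2}\Big)^{1/3}=O\big((QX)^{2/3}(K\tau)^{-1/6}\big).$$
The choice $\tau=QX/K$ gives $W=O(\sqrt{QX})$. Since $\sqrt K\le Q$, (3) applies with $A=Q$. ∎

## C Supplementary Lemmas

### C.1 Proof of Lemma 4.1

The estimator is unbiased, and $q^t\in\Omega_U$ is determined by the past. Hence $\mathrm{Reg}^T\le D+\mathbb E\sum_t\langle p^t-q^t,\hat\ell^t\rangle$. By the definition of $S^t$,
$$\sum_t\langle p^t-q^t,\hat\ell^t\rangle=\sum_tS^t+\Psi(0,\gamma^1)+\sum_{t=2}^T\big[\Psi(L^t,\gamma^t)-\Psi(L^t,\gamma^{t-1})\big]-\Psi(L^{T+1},\gamma^T).$$
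We bound the last three terms.

*Initial term.* Each $f^1_i$ is decreasing and $p^1$ is uniform, so (6) gives
$$\Psi(0,\gamma^1)\le-\sum_{j\in V}f^1_j(p^1_j)=-\sum_{j\in V}\big(\gamma^1_j\psi(p^1_j)+c\log K\big).$$

*Change of learning rates.* Move from $\gamma^{t-1}$ to $\gamma^t$ first on $U$ and then on $V$. By (7), the first move does not increase $\Psi$. The second move leaves $\Phi_U$ unchanged. Bounding the value of $\Phi_{[K]}$ before the second move by its objective at $p^t$, we get
$$\Psi(L^t,\gamma^t)-\Psi(L^t,\gamma^{t-1})\le-\sum_{j\in V}(\gamma^t_j-\gamma^{t-1}_j)\,\psi(p^t_j).$$

*Final term.* Let $p,q,\lambda$ correspond to $(L^{T+1},\gamma^T)$, and put $F_i(x)=(L^{T+1}_i-\lambda)x+f^T_i(x)$. By (5), $p_i$ minimizes $F_i$ over $x>0$. Therefore
$$-\Psi(L^{T+1},\gamma^T)=\sum_{i\in[K]}F_i(p_i)-\sum_{i\in U}F_i(q_i)\le\sum_{j\in V}F_j(\epsilon).$$
Some arm $k$ has $p_k\ge1/K$. Since $L^{T+1}_k\ge0$, (5) gives $-\lambda\le-(f^T_k)'(1/K)\le cK+\Gamma|\psi'(1/K)|$. Thus
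$$F_j(\epsilon)\le\gamma^T_j\psi(\epsilon)+c\log\tfrac1\epsilon+\epsilon\big(L^{T+1}_j+cK+\Gamma|\psi'(1/K)|\big).$$

Add the three bounds, write $\gamma^T_j=\sum_t(\gamma^t_j-\gamma^{t-1}_j)$, and use $\mathbb E[L^{T+1}_j]\le T$. ∎

### C.2 Proof of Lemma 4.3

We drop the index $j$.

(a) We have $a^t=\sqrt{\kappa\rho}\,(z^t)^{1-\alpha}/\sqrt{N^t}$. Since $\omega^t(z^t)^{1-\alpha}\le1$ and the differences $1/\sqrt{N^t}-1/\sqrt{N^{t+1}}$ telescope,
$$\sum_t\frac{\omega^t(z^t)^{1-\alpha}}{\sqrt{N^t}}\le1+Z,\qquad Z=\sum_t\frac{\omega^t(z^t)^{1-\alpha}}{\sqrt{N^{t+1}}}.$$
Let $Y^t=\sum_{\tau\le t}\omega^\tau z^\tau$, so that $Y^T\le1+\sum_t\omega^tp^t$.

For the log-barrier, $B=\kappa\rho$ and $N^{t+1}\ge1+Y^t$. Hence $Z\le\int_0^{Y^T}(1+y)^{-1/2}dy\le2\sqrt{Y^T}$.

For the other regularizers, $B=\kappa\rho\log T$. Cauchy–Schwarz gives
$$Z^2\le Y^T\sum_t\frac{N^{t+1}-N^t}{N^{t+1}}\le Y^T\log N^{T+1}\le Y^T\log(1+T^2).$$
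Part (a) follows in both cases.

(b) First, $\psi(\epsilon)-\psi(p^t)\le3\rho\,(z^t)^\alpha$. Indeed, in the three rows of Table 1 the left side is at most $2\log T$, $(z^t)^\beta/(1-\beta)$ and $z^t(1+\log T)$, respectively. So round $1$ contributes at most $3\rho\theta=3\sqrt{\kappa\rho}$ to $P_j$.

Next, $\gamma^{t+1}-\gamma^t\le\theta^2(z^t)^{1-2\alpha}/\gamma^{t+1}$. So round $t+1$ contributes at most
$$\frac{3\kappa\,(z^t)^{1-2\alpha}(z^{t+1})^\alpha}{\gamma^{t+1}}\le6a^t+3a^{t+1}.$$
To see this inequality, recall that $\gamma^{t+1}\ge\gamma^t$. If $\alpha\le1/2$, both exponents are non-negative, so the product of powers is at most $\max\{z^t,z^{t+1}\}^{1-\alpha}$. If $\alpha>1/2$, it is at most $2(z^t)^{1-\alpha}$ by Lemma C.1 below. Summing over rounds proves (b). ∎

### C.3 One-Sided Growth Bound

**Lemma C.1.** *If $\alpha>1/2$ and $c\ge c_0$, then Algorithm 1 satisfies $z^{t+1}_j\le2z^t_j$ for all $j$ and all $t<T$.*

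*Proof.* Write $z=z^t_j$, and suppose for a contradiction that $p^{t+1}_j>2z$. Since $\gamma^{t+1}_j-\gamma^t_j\le\theta z^{1/2-\alpha}$,
$$z\,(\gamma^{t+1}_j-\gamma^t_j)\,|\psi'(z)|\le\theta z^{3/2-\alpha}|\psi'(z)|\le c/4.$$
Indeed, the middle expression equals $\sqrt{z\beta/(1-\beta)}$ for Tsallis entropy. For Shannon entropy it equals $\sqrt z\log(1/z)/\sqrt{\log T}\le2/(e\sqrt{\log2})<1$.

Let $\delta$ be the change in the multiplier $\lambda$ from round $t$ to round $t+1$. By (5), every arm $k$ satisfies
$$\delta=\hat\ell^t_k+(f^{t+1}_k)'(p^{t+1}_k)-(f^t_k)'(p^t_k).$$
Taking $k=j$, and using convexity and $c\ge4$,
$$\delta\ge(f^{t+1}_j)'(2z)-(f^t_j)'(z)\ge\frac c{2z}-(\gamma^{t+1}_j-\gamma^t_j)|\psi'(z)|\ge\frac c{4z}\ge\frac1z.$$

Since $(f^{t+1}_k)'\le(f^t_k)'$ on $(0,1]$, any arm $k$ whose probability falls has $\hat\ell^t_k>\delta\ge1/z$. This forces $k=i^t$ and $p^t_k<z$. So the arms together lose less than $z$ in probability, while arm $j$ gains more than $z$. This is a contradiction. ∎
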